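# Beating the coupon collector: periodic single-site dynamics that mix in $O(n\log\log n)$ time on a graph with maximum degree 5

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dynamics which, at each step, choose a uniformly random vertex of a graph of bounded degree and update its spin by a local rule. With one fixed reversible rule, $\Omega(n\log n)$ steps are known to be needed. We show that by cycling through a constant number of reversible rules on a suitable graph, one can approach the uniform distribution on $\{1,\dots,q\}^n$, for any $q\ge3$ and from every initial state, in $O(n\log\log n)$ steps. This is optimal: every local dynamics with two states that differ on $n^{\Omega(1)}$ vertices needs $\Omega(n\log\log n)$ steps, whether or not it is reversible or depends on time. If the update rates of the vertices are perturbed independently at random by up to $\epsilon$, the optimal order becomes $n\log\log n+n\log n/\log(1/\epsilon)$.

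In this paper, we determine how quickly a process can forget its initial state if all it may do at each step is choose a uniformly random vertex of a graph of bounded degree and update that vertex by a local rule.

The standard example is the Glauber dynamics. Molloy [10] proved that on $2\Delta$-colourings it mixes in $O(n\log n)$ time, and the same bound has since been obtained much more widely (see, e.g., [2, 9]). Such bounds are regarded as final. The usual reason, given in [10], is the Coupon Collector's Problem: after $o(n\log n)$ steps, many vertices have never been chosen.

Hayes and Sinclair [8] pointed out that this reason is not a proof. They then proved the $\Omega(n\log n)$ bound on graphs of bounded degree for every ergodic chain which uses one fixed reversible local rule and in which each vertex can take at least two spins. They also showed that the bound can fail when the degree is unbounded. Ding and Peres [5] removed the degree condition for the ferromagnetic Ising model. The proof in [8] rests on the spectral theorem, so it does not apply to irreversible rules or to rules which change with time.

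We consider all such rules. Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$, and let $Q$ be a finite set of spins. At step $s=1,2,\dots$, a *local dynamics* chooses $v\in V$ uniformly at random and gives it a new spin. The distribution of that spin may depend on $s$, on $v$, and on the current spins of $v$ and its neighbours. The dynamics is *homogeneous* if there is no dependence on $s$. It may be confined to a subset of $Q^V$, such as the proper colourings; a rule then does nothing on any local pattern for which it is not specified.

The *mixing time* is the first step at which, from every initial state, the distribution is within total variation distance $\frac14$ of the target. We write $d_t(x,y)$ for the total variation distance between the distributions after $t$ steps from $x$ and from $y$. This does not increase with $t$. If $d_t(x,y)>\frac12$ then the mixing time exceeds $t$, whatever the target is.

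Our main idea is the following. A vertex which is missed keeps its spin, but a vertex which is chosen can be pushed away from its spin. With three or more spins, a few reversible rules, run for exactly measured times, can make the overall correlation negative. We let the sum of the neighbouring spins select one of several such procedures, in such a way that the correlation averages to zero over the values of that sum. Information about a vertex can then survive only jointly with information about its neighbours. On an expander, the number of vertices involved grows geometrically, and each of them costs a constant factor. So the initial state is forgotten doubly exponentially fast.

**Theorem 1** *For every $q\ge3$ there is a constant $C$ such that, for every large even $n$, there is a local dynamics with $q$ spins on an $n$-vertex graph of maximum degree at most $5$ with the following properties.*

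*(a) It cycles through at most $C$ rules, each of which is reversible with respect to the uniform distribution on $Q^V$.*

*(b) From every state in $Q^V$, and for every $t\ge Cn\log\log n$, its distribution after $t$ steps is within total variation distance $1/n$ of uniform.*

When this dynamics has mixed, the expected number of vertices which have never been chosen is still $n/(\log n)^{O(1)}$. Our second theorem shows that one can do no better.

**Theorem 2** *Consider any local dynamics on a graph with $n$ vertices and maximum degree at most $\Delta$, and any two states $x,y$ which differ on $m\ge m_0(\Delta)$ vertices. Then $d_t(x,y)\ge0.9$ for all*
$$t\le\frac{n\log\log m}{150\Delta}.$$

Theorem 1 depends on accurate timing, and this is unavoidable. Given $p\in[0,1]^V$, the *$p$-thinning* of a dynamics carries out each update of $v$ with probability $p_v$, and otherwise does nothing.

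**Theorem 3** *Let $0<\epsilon\le\frac12$.*

*(a) Fix a dynamics and states $x,y$ as in Theorem 2, and then choose the $p_v$ independently and uniformly from $[1-\epsilon,1]$. With probability at least $0.99$, the $p$-thinning has $d_t(x,y)\ge0.9$ for all*
$$t\le\frac{n\log m}{400(\Delta+\log(1/\epsilon))}.$$

*(b) For every $p\in[1-\epsilon,1]^V$ and every initial state, the $p$-thinning of the dynamics of Theorem 1 is within $1/n$ of uniform for all*
$$t\ge Cn\Big(\log\log n+\frac{\log n}{\log(1/\epsilon)}\Big).$$

So for fixed $\Delta\ge5$ and $m=n^{\Omega(1)}$, the bound in Theorem 3(b) has the best possible order for every $\epsilon$. For constant $\epsilon$, Theorem 3(a) gives the $\Omega(n\log n)$ bound for most choices of update rates, with no assumption of reversibility or homogeneity.

The condition on $m$ holds for both of the problems studied in [10]. A cyclic shift of the colours changes a proper colouring at every vertex, and a maximal independent set differs from the empty set on at least $n/(\Delta+1)$ vertices. Thus Theorems 2 and 3(a) apply to every local dynamics for either problem.

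Our results have two limits. First, the dynamics of Theorem 1 is periodic. We do not know whether a homogeneous irreversible chain, with exceptional update rates, can mix in $o(n\log n)$ time on a graph of bounded degree. Second, the target in Theorem 1 is a product distribution, and we claim no faster way to sample proper colourings. Correlations in the target can force a logarithmic factor for a different reason, as Feng, Sun and Yin [7] showed for distributed algorithms. We know of no earlier superlinear lower bound in the generality of Theorem 2.

Several of our ingredients have precedents. Alternating a linear map with noise, and following the Fourier coefficients, goes back to Chung, Diaconis and Graham [3, 4]. Doubly exponential decay is known for noisy automorphisms of the torus [6], and a doubly exponential lower bound is known for parabolic equations [11]. The closest result to Theorem 1 that we know is that of Quek et al. [12], who construct noisy quantum circuits that lose their input at depth $\mathrm{poly}(\log\log n)$. In those constructions the maps or gates are applied at prescribed times, so nothing is missed. Our task is to cancel the effect of the missed updates. We use expansion in the way it is used for expander codes [13].

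Throughout, logarithms are natural, $N_v$ is the set of neighbours of $v$, and $N(S)=\bigcup_{v\in S}N_v$. For a vector $\xi$, we write $|\xi|$ for the size of its support.

# 1 Upper Bounds

In this section we prove Theorems 1 and 3(b). We fix $p\in[1-\epsilon,1]^V$ and allow $\epsilon=0$, with $\log(1/0)=\infty$; that case gives Theorem 1. The spin set is $\mathbb Z_q$, and all constants depend only on $q$.

The graph comes from a standard calculation.

**Fact 4** *There is an $\alpha>0$ such that, for every large even $n$, there is a bipartite graph $G$ with sides $V_0,V_1$ of size $n/2$, maximum degree at most $5$, and the following property. If $S$ lies in one side and $|S|\le\alpha n$, then at least $2.8|S|$ vertices have exactly one neighbour in $S$.*

**Proof** Take the union of five independent random perfect matchings between the sides, and merge parallel edges. Fix $S$ of size $s$, and expose its $5s$ matching edges one at a time. Each lands on a vertex that has already been reached with conditional probability at most $5s/(n/2-s)$. If $|N(S)|<3.9s$ then more than $1.1s$ of them do so. For small $\alpha$, the probability that this happens for some $S$ is at most
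$$2\sum_{1\le s\le\alpha n}\Big(\frac{en}{2s}\Big)^s2^{5s}\Big(\frac{5s}{n/2-s}\Big)^{1.1s}<1.$$
Finally, at least $2|N(S)|-5|S|$ vertices have exactly one neighbour in $S$. $\square$

Let $A$ be the adjacency matrix of $G$, regarded as a matrix over $\mathbb Z_q$. By Fact 4, if $\eta\in\mathbb Z_q^V$ is supported on one side and $|\eta|\le\alpha n$, then
$$|A\eta|\ge2.8|\eta|.\tag{1}$$

Next we construct the rules. Let $U$ be the space of functions on $\mathbb Z_q$ with mean zero. Every symmetric stochastic $q\times q$ matrix maps $U$ to itself.

**Claim 5** *There are positive integers $r,\tau$, a real $\gamma$ with $2+4\log q\le\gamma\le\tau$, and symmetric stochastic $q\times q$ matrices $K_\ell(\sigma)$, for $1\le\ell\le r$ and $\sigma\in\mathbb Z_q$, such that the matrices $H_\ell(\sigma)=\tau(K_\ell(\sigma)-I)$ satisfy:*

*(a) $H_1(\sigma)$ acts on $U$ as $-\gamma I$, for every $\sigma$;*

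*(b) $\sum_{\sigma\in\mathbb Z_q}e^{H_1(\sigma)}\cdots e^{H_r(\sigma)}$ vanishes on $U$.*

**Proof** It suffices to consider real functions, which form a space of dimension $q-1\ge2$. Fix an orthonormal basis of it. The finite products of symmetric positive definite operators on this space form a group $\Gamma$.

We first check that $\Gamma$ contains every rotation of a coordinate plane (this is known; see [1]). In that plane, take positive definite $B,B'$ which do not commute. For $0\le s\le1$, write the polar decomposition $B(B')^s=O_sD_s$. Then $O_s$ is a rotation, it lies in $\Gamma$, and it is continuous in $s$. We have $O_0=I$, while $O_1\ne I$ because $BB'$ is not symmetric. So $\Gamma$ contains an arc of rotations, and hence all of them. Using rotations by $\pi$, we see that $\Gamma$ contains every diagonal matrix with positive determinant.

If $q$ is odd, set $M(1)=M(2)=-\frac12I$. If $q$ is even, set
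$$M(1)=\mathrm{diag}(1,-2,-\tfrac12,\dots,-\tfrac12),\qquad M(2)=\mathrm{diag}(-2,1,-\tfrac12,\dots,-\tfrac12).$$
For the other $q-2$ values of $\sigma$, set $M(\sigma)=I/(q-2)$. These $q$ matrices have positive determinants, and their sum is zero. Write $M(\sigma)=M_1(\sigma)\cdots M_r(\sigma)$ with positive definite factors. By inserting identity matrices, we may use the same $r$ for each $\sigma$, and take $M_1(\sigma)=I$.

Extend $\log M_\ell(\sigma)$ by zero on the constant functions. This gives a symmetric $q\times q$ matrix whose rows sum to zero. Let $\Pi$ be the matrix with all entries $1/q$, and put
$$H_\ell(\sigma)=\log M_\ell(\sigma)+\gamma(\Pi-I).$$
For large $\gamma$ the off-diagonal entries are non-negative. So for a large integer $\tau$, the matrix $K_\ell(\sigma)=I+H_\ell(\sigma)/\tau$ is stochastic. On $U$ we have $H_1(\sigma)=-\gamma I$ and $e^{H_\ell(\sigma)}=e^{-\gamma}M_\ell(\sigma)$, which gives (a) and (b). $\square$

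We can now define the dynamics. Time is divided into *phases*, and each phase consists of $r$ *stages* of $R=\tau n$ steps. In odd phases $V_1$ is *active* and $V_0$ is *passive*; in even phases these roles are exchanged. A step in stage $\ell$ is as follows:

> Choose $v\in V$ uniformly at random. If $v$ is passive, do nothing. If $v$ is active, let $\sigma_v\in\mathbb Z_q$ be the sum of the spins on $N_v$, and change the spin of $v$ according to $K_\ell(\sigma_v)$.

There are $2r$ rules, and each has a symmetric transition matrix. This proves Theorem 1(a). Thinning keeps the matrices symmetric, so the distance from the uniform distribution never increases.

Let $\omega=e^{2\pi\mathrm i/q}$ and, for $\xi\in\mathbb Z_q^V$, let $\chi_\xi(x)=\omega^{\xi\cdot x}$. Fix a phase, and let $\Psi$ be the transition operator of the thinned dynamics over that phase. Given $\xi$, let $S$ be the set of active vertices in its support, and let $a=|S|$. A *move* from $\xi$ is a pair $(\eta,\xi')$ of vectors in $\mathbb Z_q^V$ such that:

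- the support of $\eta$ is contained in $S$;
- on the active side, the support of $\xi'$ is exactly $S$;
- on the passive side, $\xi'=\xi+A\eta$.

The *faults* of the move are the vertices $v\in S$ with $\eta_v=0$. The next lemma says that every vertex of $S$ costs a constant factor, and that faults cost much more.

**Lemma 6** *We have $\Psi\chi_\xi=\sum w(\xi,\eta,\xi')\chi_{\xi'}$, where the sum is over the moves from $\xi$, and the coefficients satisfy:*

*(a) $|w(\xi,\eta,\xi')|\le q^{-2a}e^{-a}$;*

*(b) if the move has $f\ge1$ faults, then $|w(\xi,\eta,\xi')|\le C_1^a\big(\epsilon+\sqrt{a/n}\big)^f$, for a constant $C_1\ge1$.*

Now run $d$ phases. Transition operators act on functions in reverse order of time, so we number these phases $1,\dots,d$ starting from the last. A *history* consists of a vector $\xi_0\ne0$ and, for $1\le j\le d$, a move $(\eta_j,\xi_j)$ from $\xi_{j-1}$ in phase $j$. Let $w_j$ be the coefficient of this move, and let $a_j$ be the size of its set $S$.

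Let $a_0$ be the size of the support of $\xi_0$ on the passive side of phase $1$, and let $a_{d+1}$ be that of $\xi_d$ on the passive side of phase $d$. Since the sides alternate,
$$|\xi_j|=a_j+a_{j+1}\quad(0\le j\le d),\qquad a_{j-1}+a_{j+1}\ge|A\eta_j|\quad(1\le j\le d).\tag{2}$$
If $\xi_j=0$ for some $j\ge1$, then $\eta_j=0$ and so $\xi_{j-1}=0$. Hence no $\xi_j$ is zero. The *width* of the history is $\min_j|\xi_j|\ge1$. Its *cost* is $\sum_{j=1}^dc_j$, where
$$c_j=-\log\big(q^{2a_j}|w_j|\big).$$
We put $b=4+\log q$. Our main lemma is the following.

**Lemma 7** *There is a constant $C_2$ such that, if $d\ge C_2\big(\log\log n+\log n/\log(1/\epsilon)\big)$, then every history of width $k$ has cost at least $bk\log(en/k)$.*

**Proof of Theorems 1 and 3(b)** Take the smallest $d$ allowed by Lemma 7; thus $d=O(\log n)$. Let $X$ be the state after $d$ phases, from any initial state. By Fourier inversion and Lemma 6, for every state $z$,
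$$\big|q^n\mathbf{Pr}(X=z)-1\big|\le\sum_{\xi\ne0}|\mathbf{Exp}\,\chi_\xi(X)|\le\sum_{\text{histories}}\ \prod_{j=1}^d|w_j|=\sum_{\text{histories}}e^{-\text{cost}}\prod_{j=1}^dq^{-2a_j}.$$

Either one of $\xi_{j-1},\xi_j$ determines the set $S$ of the $j$th move. It also leaves at most $q^{2a_j}$ choices for $\eta_j$ and the other vector. So if we fix an index $i$ and the vector $\xi_i$, and extend one move at a time in both directions, we find that the sum of $\prod_jq^{-2a_j}$ over the histories through $\xi_i$ is at most $1$.

A history of width $k$ has $|\xi_i|=k$ for some $i$. With $\Lambda=\log(en/k)\ge1$, the number of choices for $i$ and $\xi_i$ is at most
$$(d+1)\binom nkq^k\le(d+1)e^{(1+\log q)k\Lambda}.$$
By Lemma 7, the histories of width $k$ contribute at most $(d+1)e^{-3k\Lambda}$. Since $k\log(en/k)\ge\log n$ for $1\le k\le n$, the total over all $k$ is at most $(d+1)/n^2\le1/n$. The $d$ phases take $dr\tau n$ steps, and both theorems follow. $\square$

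It remains to prove the two lemmas.

**Proof of Lemma 6** The passive spins do not change during the phase, so neither does $\sigma=(\sigma_v)_{v\in S}$. The characters on the active side with support exactly $S$ form an orthonormal basis of $U^{\otimes S}$. For fixed passive spins, a step in stage $\ell$ maps this space to itself, and acts on it as
$$I+\frac{Z_\ell(\sigma)}R,\qquad\text{where}\quad Z_\ell(\sigma)=\sum_{v\in S}p_vH_\ell(\sigma_v)^{(v)}.$$
Here the superscript indicates the tensor factor on which the matrix acts. So the whole phase acts as
$$B(\sigma)=\Big(I+\frac{Z_1(\sigma)}R\Big)^R\cdots\Big(I+\frac{Z_r(\sigma)}R\Big)^R.$$
This formula makes sense for every $\sigma\in\mathbb Z_q^S$.

Let $\zeta,\zeta'$ be the active parts of $\xi,\xi'$, and let $g(\sigma)$ be the coefficient of $\chi_{\zeta'}$ in $B(\sigma)\chi_\zeta$. Define
$$w(\xi,\eta,\xi')=q^{-a}\sum_{\sigma\in\mathbb Z_q^S}g(\sigma)\omega^{-\eta\cdot\sigma}.$$
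These are the Fourier coefficients of $g$. In the state $x$ we have $\eta\cdot\sigma=(A\eta)\cdot x$, and the expansion of $\Psi\chi_\xi$ follows.

(a) Each operator $I+Z_\ell(\sigma)/R$ is a convex combination of $I$ and the $K_\ell(\sigma_v)^{(v)}$, so it has norm at most $1$. By Claim 5(a), the first stage acts as the scalar
$$\Big(1-\frac\gamma R\sum_{v\in S}p_v\Big)^R\le e^{-\gamma a/2}\le q^{-2a}e^{-a}.$$
This bounds every $|g(\sigma)|$, and hence $|w(\xi,\eta,\xi')|$.

(b) If the stages had Poisson lengths, the vertices of $S$ would evolve independently. We recover this product structure by a contour integral. Extracting the coefficient of $z^R$ from $e^{z(I+Z/R)}$ on the circle $|z|=R$ gives, for any matrix $Z$,
$$\Big(I+\frac ZR\Big)^R=\int_{-\pi}^{\pi}\rho(\theta)\exp(e^{\mathrm i\theta}Z)\,d\theta,\qquad\rho(\theta)=\frac{R!}{2\pi R^R}\exp(Re^{\mathrm i\theta}-\mathrm iR\theta).$$
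Since $R!\le eR^{R+1/2}e^{-R}$ and $1-\cos\theta\ge\theta^2/5$ on $[-\pi,\pi]$, we have $|\rho(\theta)|\le\sqrt R\,e^{-R\theta^2/5}$.

Apply this to each stage. The terms of $Z_\ell(\sigma)$ act on different tensor factors, so its exponential is a tensor product. The average over $\sigma$ then factorises, and
$$w(\xi,\eta,\xi')=\int_{[-\pi,\pi]^r}\prod_{\ell=1}^r\rho(\theta_\ell)\prod_{v\in S}h_v(p_ve^{\mathrm i\theta_1},\dots,p_ve^{\mathrm i\theta_r})\,d\theta.$$
Here $h_v(z_1,\dots,z_r)$ is the $(\zeta'_v,\zeta_v)$ entry, in the character basis of $U$, of
$$\frac1q\sum_{s\in\mathbb Z_q}\omega^{-\eta_vs}\,e^{z_1H_1(s)}\cdots e^{z_rH_r(s)}.$$
Each $h_v$ belongs to a fixed finite set of entire functions. If $v$ is a fault, then $h_v(1,\dots,1)=0$ by Claim 5(b). So there is a constant $C'$ such that, in the integral, every $|h_v|$ is at most $C'$, and at a fault
$$|h_v|\le C'(\epsilon+|\theta_1|+\dots+|\theta_r|).$$

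Let $\Theta_1,\dots,\Theta_r$ be independent normal variables with mean $0$ and variance $5/(2R)$. The $L^f$ norm of a standard normal variable is at most $\sqrt f$. So by Minkowski's Inequality,
$$|w(\xi,\eta,\xi')|\le(5\pi)^{r/2}(C')^a\,\mathbf{Exp}\Big[\Big(\epsilon+\sum_\ell|\Theta_\ell|\Big)^f\Big]\le(5\pi)^{r/2}(C')^a\Big(\epsilon+r\sqrt{\tfrac{5f}{2R}}\Big)^f.$$
Since $1\le f\le a$ and $R\ge n$, this gives (b). $\square$

**Proof of Lemma 7** Put $\Lambda=\log(en/k)$ and $\mu=\min(\Lambda,\log(1/\epsilon))$. By Lemma 6(a), $c_j\ge a_j$ for all $1\le j\le d$. So we may assume that
$$a_j<bk\Lambda\qquad(1\le j\le d).\tag{3}$$
Call an index $j\in\{1,\dots,d\}$ *costly* if $a_j>\alpha n$ or if the $j$th move has more than $a_j/10$ faults.

Our first step is to show that, for some constant $c>0$,
$$c_j\ge c\mu a_j\qquad\text{for every costly }j.\tag{4}$$
Let $\lambda=\min(\log(1/\epsilon),\log(n/a_j))\ge0$. If $a_j>\alpha n$, then $\lambda a_j\le\log(1/\alpha)\,c_j$. Otherwise there are more than $a_j/10$ faults. Since $\epsilon+\sqrt{a_j/n}\le2e^{-\lambda/2}$, Lemma 6(b) gives
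$$c_j\ge a_j\big(\lambda/20-\log(2C_1q^2)\big).$$
Using $c_j\ge a_j$, we see that in either case $c_j$ is at least a positive constant times $(1+\lambda)a_j$. By (3),
$$1+\log(n/a_j)\ge\max\big(1,\ \Lambda-\log(b\Lambda)\big),$$
which is at least a positive constant times $\Lambda$. So $1+\lambda$ is at least a positive constant times $\mu$, and (4) follows.

Next we show that the costly indices have large total size. If $j$ is not costly then $0.9a_j\le|\eta_j|\le\alpha n$, so (1) and (2) give
$$a_{j-1}+a_{j+1}\ge2.5a_j.\tag{5}$$
Let $L=\lceil\log_{5/4}(2b\log(en))\rceil$. If $C_2$ is large then $d\ge4L+2$. Call $j$ a *start* if $L<j\le d-L$ and $a_j\ge k/2$. Since $a_j+a_{j+1}\ge k$ for every $j$, there are at least $d/4$ starts.

From each start we walk along the indices until we are at a costly one. If the start $j$ is not costly, (5) gives an adjacent index $j'$ with $a_{j'}\ge\frac54a_j$, and we go there. If $j'$ is not costly, the next index $j''$ in the same direction has $a_{j''}\ge2.5a_{j'}-a_j\ge\frac54a_{j'}$, and so on. After $L$ steps we would be at an index in $\{1,\dots,d\}$ which violates (3). So the walk stops earlier, at a costly index $i$ with
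$$a_i\ge(5/4)^{|i-j|}k/2.$$

Hence, if any walk stops at $i$, the number which do so is at most
$$1+2\log_{5/4}(2a_i/k)\le18a_i/k.$$
There are at least $d/4$ walks, so the sum of $a_i$ over the costly indices is at least $kd/72$. By (4), the cost is at least $c\mu kd/72$. Finally,
$$\Lambda/\mu\le1+\log(en)/\log(1/\epsilon),$$
so the cost is at least $bk\Lambda$ if $C_2$ is large. $\square$

# 2 Lower Bounds

In this section we prove Theorems 2 and 3(a). The graph, the spin set and the local dynamics are now arbitrary. Let $(X_s)$ and $(Y_s)$ be the dynamics started from $x$ and from $y$, and write $T=t/n$. If $K_{s,v}$ is the operator which updates $v$ by the rule of step $s$, then the transition operator of that step is
$$P_s=I+\frac1n\sum_{v\in V}(K_{s,v}-I).$$

We say that a set $S\subseteq V$ has *discrepancy* $\beta$ if the restrictions of $X_t$ and $Y_t$ to $S$ have distributions at total variation distance $\beta$. Both proofs find many small sets whose discrepancy is not too small. The following standard variance estimate lets us combine them.

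**Lemma 8** *If there are $h$ disjoint sets, each with at most $k$ vertices and discrepancy at least $\beta>0$, then*
$$d_t(x,y)\ge1-\frac{8kTe^{2\Delta T}}{h\beta^2}.$$

**Proof** For a real function $F$ on $Q^V$, let $\delta_v(F)$ be the largest change in $F$ that can result from changing the spin of $v$. We have $\delta_v(K_{s,u}F)\le\delta_v(F)$ if $u\notin N_v$, and $\delta_v(K_{s,u}F)\le\delta_v(F)+\delta_u(F)$ if $u\in N_v$. Hence
$$\delta_v(P_sF)\le\delta_v(F)+\frac1n\sum_{u\in N_v}\delta_u(F),$$
and so $\|\delta(P_sF)\|_2\le(1+\Delta/n)\|\delta(F)\|_2$.

Put $F_s=P_{s+1}\cdots P_tF$. Then $F_s(X_s)$ is a martingale. The conditional variance of its $s$th increment is at most
$$\mathbf{Exp}\big((F_s(X_s)-F_s(X_{s-1}))^2\mid X_{s-1}\big)\le\frac1n\|\delta(F_s)\|_2^2.$$
Therefore $\mathbf{Var}(F(X_t))\le Te^{2\Delta T}\|\delta(F)\|_2^2$, and the same holds for $Y_t$.

For each of the $h$ sets, choose an event determined by its spins which is more likely for $X_t$ than for $Y_t$ by at least $\beta$. Let $F$ count how many of these events occur. Then $\|\delta(F)\|_2^2\le hk$, and the means of $F(X_t)$ and $F(Y_t)$ differ by at least $h\beta$. By Chebyshev's Inequality, each variable deviates from its mean by $h\beta/2$ or more with probability at most $4kTe^{2\Delta T}/(h\beta^2)$. The lemma follows. $\square$

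The main step for Theorem 2 is to show that a local difference cannot disappear more than doubly exponentially fast. Put $u=\lfloor n/(64\Delta)\rfloor$.

**Lemma 9** *Suppose that $x_w\ne y_w$, and that $i\ge0$ is an integer with $3^i\le u$ and $t\le iu$. Then some connected set which contains $w$, and has at most $3^i\Delta$ vertices, has discrepancy at least $2^{-3^i-1}$.*

For Theorem 3(a), we show that for most update rates it cannot disappear more than exponentially fast.

**Lemma 10** *Suppose that $x_w\ne y_w$. Fix $p_v\in[0,1]$ for all $v\ne w$, and choose $p_w$ uniformly from $[1-\epsilon,1]$. With probability at least $199/200$, the set $\{w\}$ has discrepancy at least $(\epsilon/1100)^M$ in the $p$-thinning, where $M=\lceil8T\rceil+2$.*

**Proof of Theorem 2** Let $i=\lfloor\frac12\log_3\log m\rfloor$, $\ell=3^i\le\sqrt{\log m}$, and $k=\ell\Delta$. Since $n\ge m\ge m_0(\Delta)$ and $128\log3<150$, we have $\ell\le u$ and $t\le iu$.

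For each of the $m$ vertices $w$ with $x_w\ne y_w$, take the set given by Lemma 9. Two of these sets can meet only if their vertices $w$ are within distance $2k$. So we can greedily select at least $m(\Delta+1)^{-2k}$ disjoint sets. By Lemma 8,
$$1-d_t(x,y)\le\frac{8kTe^{2\Delta T}\,4^{\ell+1}(\Delta+1)^{2k}}m.$$
For fixed $\Delta$ the right side is at most $m^{-1+o(1)}$, which is less than $0.1$ for $m\ge m_0(\Delta)$. $\square$

**Proof of Theorem 3(a)** Put $D=\Delta+\log(1/\epsilon)$. It is enough to consider $t=\lfloor n\log m/(400D)\rfloor$. A thinning is itself a local dynamics, so if $T\le1$ the result follows from Theorem 2, after increasing $m_0(\Delta)$ if necessary. We may therefore assume that $T\ge1$, and so $M\le11T$.

By Lemma 10 and Markov's Inequality, with probability at least $0.99$ there are at least $m/2$ vertices with discrepancy at least $(\epsilon/1100)^M$. In that case Lemma 8, with $k=1$, gives
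$$1-d_t(x,y)\le\frac{16Te^{2\Delta T}(1100/\epsilon)^{22T}}m\le\frac{e^{180DT}}m\le m^{-1/2}.\qquad\square$$

**Proof of Lemma 9** For a real function $F$, write $\nu_s(F)=\mathbf{Exp}\,F(X_s)-\mathbf{Exp}\,F(Y_s)$. For an integer $\ell\ge1$, let $D_s(\ell)$ be the maximum of $|\nu_s(F)|$ over all $F$ with $\|F\|_\infty\le1$ which depend only on a connected set that contains $w$ and has at most $\ell\Delta$ vertices. Thus $D_s(\ell)\le2$, $D_s(\ell)$ is non-decreasing in $\ell$, and $D_0(1)=2$. We must show that $D_t(3^i)\ge2^{-3^i}$.

Let $F$ be such a function, and let $S$ be its set. An update outside $S$ leaves $F$ unchanged, so
$$\nu_s(F)=\nu_{s+1}(F)-\frac1n\sum_{v\in S}\nu_s(K_{s+1,v}F-F).$$
The function $K_{s+1,v}F-F$ has norm at most $2$. It depends only on $S\cup N_v$, which is connected and has at most $(\ell+1)\Delta$ vertices. Summing over the steps between $s$ and any $s'\ge s$, we obtain
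$$D_s(\ell)\le D_{s'}(\ell)+\frac{2\ell\Delta}n\sum_{s\le s_1<s'}D_{s_1}(\ell+1).\tag{6}$$

Suppose that $s'-s\le u$ and $2\ell\le u$. We apply (6) repeatedly to the terms in its own sum. After $j$ rounds, the remaining terms are indexed by sequences $s\le s_1\le\dots\le s_j<s'$, of which there are at most $(u+j)^j/j!$. For $j\le2\ell$, their total coefficient is therefore at most
$$\Big(\frac{2\Delta}n\Big)^j\ell(\ell+1)\cdots(\ell+j-1)\frac{(u+j)^j}{j!}=\binom{\ell+j-1}j\Big(\frac{2\Delta(u+j)}n\Big)^j\le2^{\ell+j}16^{-j}=2^\ell8^{-j}.$$
We stop after $2\ell$ rounds, and bound each remaining term by $2$. This yields
$$D_s(\ell)\le2^\ell\sum_{j=0}^{2\ell-1}8^{-j}D_{s'}(\ell+j)+2^{\ell+1}8^{-2\ell}\le2^\ell\Big(\frac87D_{s'}(3\ell)+2\cdot64^{-\ell}\Big).$$
It follows that if $D_s(\ell)\ge2^{-\ell}$ then
$$D_{s'}(3\ell)\ge\frac78\big(4^{-\ell}-2\cdot64^{-\ell}\big)\ge\frac{49}{64}\,4^{-\ell}\ge2^{-3\ell}.$$
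Divide the $t$ steps into $i$ intervals, each of at most $u$ steps, and apply this with $\ell=1,3,\dots,3^{i-1}$ in turn. $\square$

**Proof of Lemma 10** Regard
$$\Phi(z)=\mathbf{Pr}(X_t(w)=x_w)-\mathbf{Pr}(Y_t(w)=x_w)$$
as a function of $z=p_w$. It is a polynomial, and for $z\in[0,1]$ the discrepancy of $\{w\}$ is at least $|\Phi(z)|$. If $z=0$ then $w$ is never updated, so $\Phi(0)=1$.

For complex $z$, the operator of step $s$ is a Markov operator plus $\frac zn(K_{s,w}-I)$. So its norm on $\ell^\infty$ is at most $1+2|z|/n$. Hence $|\Phi(z)|\le2e^{8T}$ on the circle $|z|=4$.

Put $\beta=(\epsilon/1100)^M$ and $h=\epsilon/(200M)$. Suppose, for a contradiction, that the set of $z\in[1-\epsilon,1]$ with $|\Phi(z)|<\beta$ has measure greater than $\epsilon/200=Mh$. By averaging, some residue class modulo $h$ contains $M$ points $z_1<\dots<z_M$ of this set. These satisfy $|z_i-z_j|\ge h|i-j|$.

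Let $\Phi^*$ be the polynomial of degree less than $M$ which agrees with $\Phi$ at these points. Hermite's formula for the interpolation error gives
$$|\Phi(0)-\Phi^*(0)|=\bigg|\frac1{2\pi\mathrm i}\oint_{|z|=4}\frac{\Phi(z)}z\prod_{j=1}^M\frac{-z_j}{z-z_j}\,dz\bigg|\le2e^{8T}3^{-M}\le\frac14.$$
On the other hand, Lagrange's formula gives
$$|\Phi^*(0)|\le\beta\sum_{j=1}^M\frac{h^{-(M-1)}}{(j-1)!\,(M-j)!}=\beta\Big(\frac{400}\epsilon\Big)^{M-1}\frac{M^M}{M!}\le\frac\epsilon{400}\,\beta\Big(\frac{400e}\epsilon\Big)^M<\frac12.$$
Together these contradict $\Phi(0)=1$. $\square$
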